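# A Short Convergence Proof for Autobidding Auctions with LLM-Powered Creatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that pays a Large Language Model (LLM) to improve ad creatives must learn how much to invest while autobidders learn how to bid. The main theorem of Wang et al. (2026) asserts that their two-timescale algorithm for this game converges almost surely to a Stackelberg Stationary Point. We give an elementary convergence proof from one telescoping inequality and one identity for cubes. It uses no differential equation, implicit function theorem, or martingale convergence theorem. It covers all the original step sizes, the projection of the bidders' multipliers, and every update interval. The printed theorem needs two qualifications, both present in its original proof: the regularization must be strong enough, and the limit is in general a set of stationary points. We prove the theorem in that form and show by counterexamples that neither qualification can be dropped.

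## 1. Introduction

When an advertising platform uses an LLM to rewrite ad titles, it pays for inference and hopes to recover the cost through higher prices. Those prices are set by budget-constrained autobidders, which react to the investment. Wang et al. (2026) treat the platform as a Stackelberg leader and the autobidders as followers. In their algorithm, TTSL-PPO, the followers run regularized dual descent quickly while the leader improves its policy slowly.

Their main result, Theorem 5.2, concerns the idealized stochastic gradient version of this algorithm. Its proof passes to two limiting differential equations, invokes the two-timescale theorem of Borkar (1997), and differentiates the followers' equilibrium map. We replace these steps by a direct calculation. Our contributions are:

(1) **A Potential That Needs No Derivative:** We measure the followers' error by the distance to the *graph* of the equilibrium map. Holding the nearest point of the graph fixed for one update reduces the analysis to expanding two squares (Lemmas 3.2 and 5.3).

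(2) **Almost Sure Convergence from Cubes:** The cubes of the gradient norm and of the tracking error have finite total variation. This turns a bound in expectation into almost sure convergence (Lemma 5.4 and Theorem 5.2).

(3) **The Scope of the Theorem:** Read literally, the printed statement is false. We prove the statement that its proof argues for. That proof takes the regularization large enough for strong monotonicity and concludes with convergence to the *set* of stationary points (Wang et al., 2026, Appendices E.1 and G.1). It also needs bounded iterates, which are a hypothesis of Borkar's theorem. Proposition 6.1 shows that none of these qualifications can be omitted.

The complete convergence proof is in Appendices A–C. It uses no lemma of the original paper and no theorem of stochastic approximation.

### 1.1. Related Work

One strand of two-timescale analysis compares the iterates with differential equations (Borkar, 1997), and has recently been developed for projected iterations (Singh et al., 2026). A second strand, to which our proof belongs, combines the leader's progress with the squared tracking error (Hong et al., 2020; Chen et al., 2021). The closest works are Shen & Chen (2022) and Vidyasagar (2026). The former assume an equilibrium map with a Lipschitz derivative and obtain averaged bounds for nonconcave leaders. The latter derives almost sure convergence from the Robbins–Siegmund theorem, assuming smooth Lyapunov functions and an exponentially stable slow system. Both treat unprojected updates. For contractive problems, Chandak (2025) avoids the extra smoothness by introducing an auxiliary averaged noise sequence.

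Our two devices are adapted from other settings. Freezing the minimizer in a Moreau envelope is the method of Davis & Drusvyatskiy (2019) for weakly convex optimization; we apply it to the tracking error. The cube argument is a stochastic, discrete version of the alternative to Barbălat's lemma in Tao (1997). It replaces excursion arguments such as that of Bertsekas & Tsitsiklis (2000). We know of no earlier two-timescale proof that combines the two.

For pacing without a leader, convergence is known under strong monotonicity (Balseiro & Gur, 2019) and under diagonal dominance (Afiouni & Kroer, 2026). In general, autobidders can cycle or behave chaotically (Paes Leme et al., 2024; Anagnostides et al., 2026). Our first counterexample adapts the cyclic markets of Paes Leme et al. Our third adapts the classical winding-valley example for gradient flows (Palis & de Melo, 1982).

## 2. Model and Preliminaries

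We recall the model of Wang et al. (2026), with all quantities normalized per round. Norms are Euclidean.

### 2.1. The Mechanism

In each round, a policy $\pi_\theta$ with $\theta\in\mathbb R^d$ assigns an investment $c_i\ge0$ to each of $I$ agents. This raises agent $i$'s click-through rate from $\alpha_i$ to $\hat\alpha_i=\phi(\alpha_i,c_i)$. The agent has value $v_i$ per click and bids $v_i/\lambda_i$. The highest score $\hat\alpha_iv_i/\lambda_i$ wins and pays the second-highest score. The platform earns this payment less its investment in the winner.

The multipliers lie in $\Omega=[\lambda_{\min},\lambda_{\max}]^I$, and $\Pi$ denotes projection onto $\Omega$. We allow any $\lambda_{\min}\ge0$. The original paper takes $\lambda_{\min}=0$ and treats payments as bounded. Since payments scale like $1/\lambda$, bounding nonzero payments requires a positive floor or a cap on bids.

### 2.2. Agent Strategy and Equilibrium

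Let $P_i$ be the highest rival score and $B_i/T$ the budget per round. Agent $i$ minimizes the regularized dual function
$$\mathcal D_{i,\epsilon}(\theta,\lambda)=\mathbb E\big[(\hat\alpha_iv_i-\lambda_iP_i)^+\big]+\lambda_i\frac{B_i}{T}+\frac\epsilon2\lambda_i^2,\tag{1}$$
which is convex in $\lambda_i$. Put $F=(\partial\mathcal D_{i,\epsilon}/\partial\lambda_i)_{i\le I}$. By convexity, $y\in\Omega$ is a regularized equilibrium for $\theta$ exactly when
$$\langle F(\theta,y),\lambda-y\rangle\ge0\qquad\text{for all }\lambda\in\Omega.\tag{2}$$
When the equilibrium is unique, we write it as $\lambda^*(\theta)$.

### 2.3. The Leader's Objective

Let $\mathcal J(\theta)$ be the expected net revenue of $\pi_\theta$ when the agents play $\lambda^*(\theta)$. As in the original proof, $\nabla\mathcal J$ therefore includes the followers' response. The original smoothness hypothesis takes the following form; Remark C.1 treats bounds that are only local in $\theta$.

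**Assumption 2.1** (Smooth and Bounded). For some $K$, the functions $\mathcal J$, $\nabla\mathcal J$ and $F$ are bounded in norm by $K$, and $\nabla\mathcal J$ and $F$ are $K$-Lipschitz.

Below, $C$ denotes a deterministic constant that may change between occurrences. It depends only on $K$, the diameter of $\Omega$, and the modulus $\mu$ defined next.

## 3. Stackelberg Game Analysis

We first fix the leader's policy. The unregularized field $F^0=F-\epsilon\lambda$ is Lipschitz, so there is a least $\epsilon_0\ge0$ such that
$$\langle F^0(\theta,\lambda)-F^0(\theta,y),\lambda-y\rangle\ge-\epsilon_0\|\lambda-y\|^2\qquad\text{for all }\theta,\lambda,y.$$
Throughout Sections 3–5, Assumption 2.1 holds and $\epsilon>\epsilon_0$. This is the choice made in Appendix E.1 of the original paper. It allows every $\epsilon>0$ if $F^0$ is monotone. With $\mu=\epsilon-\epsilon_0$,
$$\langle F(\theta,\lambda)-F(\theta,y),\lambda-y\rangle\ge\mu\|\lambda-y\|^2.\tag{3}$$

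**Lemma 3.1** (Equilibrium Response). *Each $\theta$ has a unique regularized equilibrium, and $\lambda^*$ is $(K/\mu)$-Lipschitz. For all $\theta,z\in\mathbb R^d$ and $\lambda\in\Omega$, with $r=\|\lambda-\lambda^*(z)\|$,*
$$\langle F(\theta,\lambda),\lambda-\lambda^*(z)\rangle\ge r\big(\mu r-K\|\theta-z\|\big).\tag{4}$$

*Sketch.* Add (2), (3) and the Lipschitz bound on $F$ (Appendix A.1). □

The map $\lambda^*$ need not be differentiable. For example, it can have a kink where a multiplier reaches the boundary of $\Omega$. This obstructs the usual second-order expansion of $\|\lambda-\lambda^*(\theta)\|^2$. We use instead a weighted squared distance to the graph of $\lambda^*$:
$$W(\theta,\lambda)=\min_{z\in\mathbb R^d}\Big\{A^2\|\theta-z\|^2+\|\lambda-\lambda^*(z)\|^2\Big\},\qquad A=\frac{4K}{\mu}.\tag{5}$$
The minimum exists because the expression is continuous and coercive in $z$. The next lemma shows that the followers drift toward the nearest point of the graph.

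**Lemma 3.2** (Nearest Equilibrium). *Let $e=\|\lambda-\lambda^*(\theta)\|$. Then $0\le W(\theta,\lambda)\le e^2$, and every minimizer $z$ in (5) satisfies*
$$A\|\theta-z\|\le e,\qquad\langle F(\theta,\lambda),\lambda-\lambda^*(z)\rangle\ge\tfrac38\mu e^2.$$

*Sketch.* Compare with $z=\theta$ and apply (4) (Appendix A.2). □

## 4. Online Learning in the Follower's Subgame

The leader holds $\theta_k$ fixed during block $k$, which consists of the rounds $kL\le n<(k+1)L$. In each of these rounds the agents update by
$$\lambda_{n+1}=\Pi(\lambda_n-\eta_ng_n),\qquad g_{n,i}=\frac{B_i}{T}-(\text{payment of }i)+\epsilon\lambda_{n,i}.\tag{6}$$
Let $\mathcal H_n$ be the history before round $n$, which determines $\lambda_n$ and $\theta_k$. The original analysis takes $g_n$ to be unbiased and bounded (its Appendix F.1). We need only
$$\mathbb E[g_n\mid\mathcal H_n]=F(\theta_k,\lambda_n),\qquad\mathbb E\big[\|g_n\|^2\mid\mathcal H_n\big]\le K^2.\tag{7}$$
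Write
$$\Lambda_k=\lambda_{kL},\qquad a_k=\sum_{n=kL}^{(k+1)L-1}\eta_n,\qquad\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_{kL}].$$
A whole block behaves like one step of size $a_k$.

**Lemma 4.1** (One Block). *For $kL\le n\le(k+1)L$ and every $y\in\Omega$,*
$$\mathbb E_k\|\lambda_n-\Lambda_k\|^2\le K^2a_k^2,\tag{8}$$
$$\mathbb E_k\|\Lambda_{k+1}-y\|^2\le\|\Lambda_k-y\|^2-2a_k\langle F(\theta_k,\Lambda_k),\Lambda_k-y\rangle+Ca_k^2.\tag{9}$$

*Sketch.* Expand the square in each round and add (Appendix B). □

## 5. Online Learning for the Stackelberg Game

### 5.1. The Leader's Update

At the end of block $k$, the leader forms an $\mathcal H_{(k+1)L}$-measurable estimate $G_k$ and sets
$$\theta_{k+1}=\theta_k+\beta_kG_k.\tag{10}$$
The two errors that we must drive to zero are
$$p_k=\|\nabla\mathcal J(\theta_k)\|,\qquad e_k=\|\Lambda_k-\lambda^*(\theta_k)\|.$$
Both are uniformly bounded.

The original theorem is about idealized gradient ascent, in which the mean update is $\nabla\mathcal J$ when the followers are at equilibrium. We formalize this as
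$$\|\mathbb E_kG_k-\nabla\mathcal J(\theta_k)\|\le K(e_k+a_k),\qquad\mathbb E_k\|G_k\|^2\le K^2.\tag{11}$$
The term $e_k$ allows a bias because the followers are out of equilibrium, and $a_k$ allows one because they move during the block. The leader's and followers' noise may be correlated. We do not claim that the clipped PPO implementation, which the original analysis also excludes, satisfies (11).

### 5.2. Convergence Analysis

**Definition 5.1** (Stackelberg Stationary Point; Wang et al., 2026). An SSP is a pair $(\theta,\lambda)$ with $\lambda=\lambda^*(\theta)$ and $\nabla\mathcal J(\theta)=0$.

**Theorem 5.2** (Convergence). *Let Assumption 2.1 hold with $\epsilon>\epsilon_0$, and let the updates satisfy (7) and (11). Suppose the step sizes are deterministic and positive, with*
$$\sum\eta_n=\sum\beta_k=\infty,\qquad\sum\eta_n^2+\sum\beta_k^2<\infty,\qquad\beta_k/\eta_{kL}\to0.$$
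*Then, almost surely,*
$$\nabla\mathcal J(\theta_k)\to0\qquad\text{and}\qquad\lambda_n-\lambda^*(\theta_{\lfloor n/L\rfloor})\to0.\tag{12}$$
*Moreover, the process $(\theta_{\lfloor n/L\rfloor},\lambda_n)$ almost surely has the following properties.*

*(i) Every limit point is an SSP.*

*(ii) If $(\theta_k)$ is bounded, the process converges to the set of SSPs.*

*(iii) If some limit point of $(\theta_k)$ is an isolated zero of $\nabla\mathcal J$, the process converges to a single SSP.*

The proof (Appendix C) rests on two lemmas.

**Lemma 5.3** (Descent). *Under the hypotheses of Theorem 5.2, let $V_k=W(\theta_k,\Lambda_k)-\mathcal J(\theta_k)$. For all $k$ beyond a deterministic index,*
$$\mathbb E_kV_{k+1}\le V_k-\tfrac12\beta_kp_k^2-\tfrac12\mu a_ke_k^2+Ca_k^2.\tag{13}$$

**Lemma 5.4** (Cubes). *Let $x_k\in[0,M]$ be $\mathcal H_{kL}$-measurable. Let $\gamma_k>0$ be deterministic, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Suppose that, for some constant $b$ and all large $k$,*
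$$\mathbb E_k(x_{k+1}-x_k)^2\le b^2\gamma_k^2,$$
*and that $\sum\gamma_k\mathbb Ex_k^2<\infty$. Then $x_k\to0$ almost surely.*

Summing (13) provides the last hypothesis of Lemma 5.4 for both $p_k$ and $e_k$.

The choice of $W$ is what preserves the full range of step sizes. With $e_k^2$ in its place, the Lipschitz bound on $\lambda^*$ leaves an error of order $\beta_ke_k$. Absorbing that error costs $\beta_k^2/a_k$, which is not summable for admissible steps such as $a_k=1/k$ and $\beta_k=1/(k\sqrt{\log k})$.

## 6. Necessity of the Qualifications

The printed theorem promises convergence to a single SSP from smoothness, boundedness and the step-size conditions alone. This can fail in three ways.

**Proposition 6.1** (Counterexamples). *Each of the following occurs in an instance with a unique regularized equilibrium that satisfies Assumption 2.1, (7), (11) and the step-size conditions.*

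*(a) **Weak regularization.** With $\epsilon=0.1$, the iterates are bounded and there is exactly one SSP, but the process converges to it with probability zero.*

*(b) **Escape.** With $\epsilon>\epsilon_0$, no SSP exists.*

*(c) **Non-isolated stationary points.** With $\epsilon>\epsilon_0$, the sequence $(\theta_k)$ is bounded but does not converge.*

The constructions are in Appendix D. Example (a) uses a positive floor $\lambda_{\min}$ and the value of $\epsilon$ from the original experiments. Examples (b) and (c) do not depend on the floor.

## 7. Discussion and Conclusion

Two-timescale Stackelberg learning can be analyzed much like a single run of stochastic gradient ascent. The distance to the equilibrium graph supplies the descent inequality, and the cubes supply almost sure convergence. The auction enters only through $F$. The proof therefore applies unchanged to any strongly monotone followers on a compact convex set, under the same smoothness and noise conditions.

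# A. Proofs for Section 3

## A.1. Proof of Lemma 3.1

*Proof.* Projection is nonexpansive. By (3), the map $\lambda\mapsto\Pi(\lambda-tF(z,\lambda))$ has squared Lipschitz constant at most $1-2t\mu+t^2K^2$, which is less than $1$ for small $t>0$. Its fixed point satisfies (2), so an equilibrium for $z$ exists.

Let $y$ be any such equilibrium and put $r=\|\lambda-y\|$. Then
$$\begin{aligned}
\langle F(\theta,\lambda),\lambda-y\rangle
&=\langle F(z,y),\lambda-y\rangle+\langle F(z,\lambda)-F(z,y),\lambda-y\rangle+\langle F(\theta,\lambda)-F(z,\lambda),\lambda-y\rangle\\
&\ge0+\mu r^2-K\|\theta-z\|r.
\end{aligned}$$
This is (4). If $\lambda$ is an equilibrium for $\theta$, the left side is at most $0$ by (2), so $\mu r\le K\|\theta-z\|$. Taking $z=\theta$ gives uniqueness, and general $z$ gives the Lipschitz bound. □

## A.2. Proof of Lemma 3.2

*Proof.* The choice $z=\theta$ gives $W\le e^2$. Hence a minimizer satisfies $A\|\theta-z\|\le e$, that is, $K\|\theta-z\|\le\mu e/4$. By Lemma 3.1,
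$$r=\|\lambda-\lambda^*(z)\|\ge e-\frac K\mu\|\theta-z\|\ge\tfrac34e.$$
The right side of (4) is therefore at least $\frac34e\cdot\frac12\mu e$. □

# B. Proof for Section 4

*Proof of Lemma 4.1.* Nonexpansiveness gives $\|\lambda_{n+1}-\lambda_n\|\le\eta_n\|g_n\|$. So (8) follows from (7) and the triangle inequality in conditional $L^2$.

Let $f(\lambda)=\langle F(\theta_k,\lambda),\lambda-y\rangle$. This function is Lipschitz on $\Omega$ with constant $K(1+\operatorname{diam}\Omega)$. By (8), $\mathbb E_kf(\lambda_n)\ge f(\Lambda_k)-Ca_k$ for each $n$ in block $k$. Nonexpansiveness and (7) also give
$$\mathbb E\big[\|\lambda_{n+1}-y\|^2\mid\mathcal H_n\big]\le\|\lambda_n-y\|^2-2\eta_nf(\lambda_n)+K^2\eta_n^2.$$
Apply $\mathbb E_k$ and sum over the block. The $\eta_n^2$ sum to at most $a_k^2$, which yields (9). □

# C. Proofs for Section 5

We have $a_k\ge\eta_{kL}$ and $\sum_ka_k^2\le L\sum_n\eta_n^2$. Thus
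$$\sum a_k=\infty,\qquad\sum a_k^2<\infty,\qquad\beta_k/a_k\to0.$$
We consider only $k$ large enough that $\beta_k\le a_k$.

## C.1. Proof of Lemma 5.3

*Proof.* Drop the index $k$ from $\theta,\Lambda,a,\beta,p,e$, and put $h=\mathbb E_kG_k$.

**Step 1: The Followers.** Fix $z\in\mathbb R^d$ and use it as a candidate in the minimum defining $W(\theta_{k+1},\Lambda_{k+1})$. Expand the first square using (10) and (11), and bound the second using (9). This gives
$$\begin{aligned}
\mathbb E_kW(\theta_{k+1},\Lambda_{k+1})\le{}&A^2\|\theta-z\|^2+\|\Lambda-\lambda^*(z)\|^2\\
&+2A^2\beta\|\theta-z\|\,\|h\|-2a\langle F(\theta,\Lambda),\Lambda-\lambda^*(z)\rangle+Ca^2.
\end{aligned}$$
Almost surely this holds for all rational $z$, and hence for all $z$ by continuity. Take $z$ to be a minimizer for $W(\theta,\Lambda)$. Lemma 3.2 gives
$$\mathbb E_kW(\theta_{k+1},\Lambda_{k+1})\le W(\theta,\Lambda)+2A\beta e\|h\|-\tfrac34\mu ae^2+Ca^2.\tag{14}$$

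**Step 2: The Leader.** Since $\nabla\mathcal J$ is $K$-Lipschitz,
$$\mathcal J(\theta_{k+1})\ge\mathcal J(\theta)+\beta\langle\nabla\mathcal J(\theta),G_k\rangle-\tfrac K2\beta^2\|G_k\|^2.$$
By (11),
$$\mathbb E_k\mathcal J(\theta_{k+1})\ge\mathcal J(\theta)+\beta p^2-K\beta p(e+a)-Ca^2.\tag{15}$$

**Step 3: Timescale Separation.** Subtract (15) from (14). Using $\|h\|\le p+K(e+a)$, $\beta\le a$, and the boundedness of $p$ and $e$, we get
$$\mathbb E_kV_{k+1}-V_k\le-\beta p^2-\tfrac34\mu ae^2+C\beta(pe+e^2)+Ca^2.$$
Now $Cpe\le\frac12p^2+\frac12C^2e^2$. Since $\beta_k/a_k\to0$, we have $(C+\frac12C^2)\beta\le\frac14\mu a$ for all large $k$. This proves (13). □

## C.2. Proof of Lemma 5.4

*Proof.* With $\Delta_k=x_{k+1}-x_k$,
$$x_{k+1}^3-x_k^3=3x_k^2\Delta_k+(2x_k+x_{k+1})\Delta_k^2.$$
For large $k$ we have $\mathbb E_k|\Delta_k|\le b\gamma_k$ by Cauchy–Schwarz, so
$$\mathbb E|x_{k+1}^3-x_k^3|\le3b\gamma_k\mathbb Ex_k^2+3Mb^2\gamma_k^2.$$
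The right side is summable. Thus $\sum|x_{k+1}^3-x_k^3|$ and $\sum\gamma_kx_k^2$ have finite expectations and are finite almost surely. The first sum forces $x_k$ to converge. The second forces its limit to be $0$, because $\sum\gamma_k=\infty$. □

## C.3. Proof of Theorem 5.2

*Proof.* **Step 1: Telescoping.** The $V_k$ are uniformly bounded. Taking expectations in (13) and summing gives
$$\sum\beta_k\mathbb Ep_k^2<\infty,\qquad\sum a_k\mathbb Ee_k^2<\infty.$$

**Step 2: Vanishing Errors.** By the Lipschitz bounds on $\nabla\mathcal J$ and $\lambda^*$,
$$|p_{k+1}-p_k|\le K\beta_k\|G_k\|,\qquad|e_{k+1}-e_k|\le\|\Lambda_{k+1}-\Lambda_k\|+\frac K\mu\beta_k\|G_k\|.$$
By (8) and (11), Lemma 5.4 applies to $(x_k,\gamma_k)=(p_k,\beta_k)$ and to $(e_k,a_k)$. Hence $p_k\to0$ and $e_k\to0$ almost surely.

The sums $\sum\eta_n^2\|g_n\|^2$ and $\sum\beta_k^2\|G_k\|^2$ have finite expectations, so the increments of $\lambda_n$ and $\theta_k$ tend to $0$ almost surely. Blocks have fixed length, so (12) follows.

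**Step 3: Limit Points.** Continuity of $\nabla\mathcal J$ and $\lambda^*$ turns (12) into (i). Compactness then gives (ii).

For (iii), let $\theta^\circ$ be the given limit point. For every small $\delta>0$, $\|\nabla\mathcal J\|$ is bounded away from $0$ on the shell $\delta\le\|\theta-\theta^\circ\|\le2\delta$. Eventually $\theta_k$ avoids this shell and takes steps too short to cross it. It visits the inner ball infinitely often, so it eventually stays there. Thus $\theta_k\to\theta^\circ$, and $\lambda_n\to\lambda^*(\theta^\circ)$ by (12). □

**Remark C.1** (Local Bounds). Suppose the constants $K$ and $\mu>0$ are uniform only on bounded sets of $\theta$. The conclusions still hold almost surely on the event that $(\theta_k)$ is bounded.

To see this, fix an integer $R$. Multiply $\mathcal J$ by a smooth compactly supported cutoff equal to $1$ near the ball $\|\theta\|\le R$. Replace $\theta$ in $F$ by its projection onto that ball. From the first exit of $\theta_k$ from the ball, use the exact modified fields in place of $g_n$ and $G_k$. The proof above uses no relation between $\mathcal J$ and $F$, so it applies to this process. The process agrees with the original one on $\{\sup_k\|\theta_k\|\le R\}$. Now take the union over $R$.

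# D. Proof for Section 6

*Proof of Proposition 6.1.* In all three examples, $\phi(\alpha,c)=\alpha$ and the policy invests the same amount $c(\theta)\ge0$ in every ad. The followers' game is then independent of $\theta$, and $\mathcal J=\text{const}-c$. Take $G_k=\nabla\mathcal J(\theta_k)$, $\eta_n=(n+1)^{-2/3}$ and $\beta_k=\beta_0/(k+1)$.

**(a) Weak Regularization.** Take three agents, indexed modulo $3$, with $\Omega=[\frac12,2]^3$, unit click-through rates, $B_i/T=0.9$ and $\epsilon=0.1$. Let $c(\theta)=\theta^2/(1+\theta^2)$ and $\theta_0=0$, so that $\theta_k\equiv0$.

Queries are independent and uniform over four types. In type $i\in\{1,2,3\}$, agent $i$ has value $20$, agent $i-1$ has value $4$, and the third agent has value $0$. Throughout $\Omega$, agent $i$ wins this query and pays $4/\lambda_{i-1}$. In the fourth type, only agent $1$ has positive value, and it pays nothing. Hence
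$$F_i(\lambda)=0.9+0.1\lambda_i-1/\lambda_{i-1}.$$

Agent $i$'s best response is $s(\lambda_{i-1})$, where $s(t)$ is $10/t-9$ clipped to $[\frac12,2]$. Each coordinate of an equilibrium is a fixed point of the nonincreasing map $s\circ s\circ s$, which has at most one. Since $s(1)=1$, the unique equilibrium is $\mathbf 1=(1,1,1)$, and the unique SSP is $(0,\mathbf 1)$.

We use Theorem 1 of Pemantle (1990), in the following form.

> Let $X_{n+1}=X_n+\eta_n(f(X_n)+\xi_n)$, where $\eta_n\asymp n^{-\sigma}$ with $\sigma\in(\frac12,1]$ and $\mathbb E[\xi_n\mid\mathcal H_n]=0$. Suppose $f$ is $C^2$, $f(x^\circ)=0$, and $Df(x^\circ)$ has an eigenvalue with positive real part. Suppose also that, whenever $X_n$ lies in a fixed neighborhood of $x^\circ$, the noise is uniformly bounded and $\mathbb E[\langle\xi_n,u\rangle^+\mid\mathcal H_n]\ge\kappa$ for all unit vectors $u$, with $\kappa>0$ constant. Then $\mathbb P(X_n\to x^\circ)=0$.

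The Jacobian of $-F$ at $\mathbf 1$ has eigenvalues $-0.1-\omega$ with $\omega^3=1$. Two of them have real part $0.4$. The payment vector is uniform on four affinely independent points that depend continuously on $\lambda$, so the noise conditions hold by compactness.

To remove the projection, extend $t\mapsto4/t$ from $[\frac12,2]$ to a smooth bounded function on $\mathbb R$. For each $N$, apply the quoted theorem to the unprojected recursion started from $\lambda_N$ at time $N$. If $\lambda_n\to\mathbf 1$, the projection is eventually inactive, so $(\lambda_n)$ eventually equals one of these countably many processes. Therefore $\mathbb P(\lambda_n\to\mathbf 1)=0$.

**(b) Escape.** Take any market satisfying the hypotheses with $\epsilon>\epsilon_0$, such as the one above with a larger $\epsilon$. Let $c(\theta)=1/(1+\exp(-\theta))$. Then $\mathcal J'<0$ everywhere, so there is no SSP.

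**(c) Non-Isolated Stationary Points.** Use the market from (b). For $\theta=(x,y)$ with $x\ne0$, put
$$u=y-\sin(1/x),\qquad q(x)=\exp(-1/x^2),\qquad w(u)=\frac{4u^2-1}{1+u^2},\qquad\Phi=q(x)w(u),$$
and set $\Phi(0,y)=0$. This function is $C^\infty$, and it and each of its derivatives are bounded. Let $c=4-\Phi\ge0$, so that $\nabla\mathcal J=\nabla\Phi$. Take $\beta_0=1/(2K)$ and $x_0=1$.

Since $\beta_k\le1/K$, the function $\Phi$ is nondecreasing along each segment from $\theta_k$ to $\theta_{k+1}$. Since $\nabla\Phi(0,y)=0$, we also have $x_{k+1}\ge x_k/2>0$. In the half-plane $x>0$, the set $\{\Phi>0\}$ has two components, $\{u>\frac12\}$ and $\{u<-\frac12\}$. An orbit that enters one stays there. The initial values $y_0$ leading into these components form two disjoint nonempty open sets, which cannot cover $\mathbb R$. Choose $y_0$ in neither set. Then $|u_k|\le\frac12$ for all $k$.

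By (12), $\nabla\Phi(\theta_k)\to0$. Suppose $x_k\ge\delta>0$ along a subsequence. Along it, $\partial_y\Phi=q(x_k)w'(u_k)\to0$ forces $u_k\to0$. The bound $\Phi(\theta_k)\ge\Phi(\theta_0)\ge-q(1)$ then gives $\limsup x_k\le1$. But then $\partial_x\Phi=-q'(x_k)+o(1)$ stays away from $0$, a contradiction. Hence $x_k\to0$, and the orbit is bounded.

Finally, $|x_{k+1}-x_k|=O(x_k^3)$, so $1/x_k$ tends to infinity with increments tending to $0$. Thus $\sin(1/x_k)$ has both $1$ and $-1$ as limit points. Since $|u_k|\le\frac12$, we get $\limsup y_k\ge\frac12$ and $\liminf y_k\le-\frac12$. The orbit does not converge. □
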